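# Sharp-order stability of perturbed rank-1 lattice sampling in arbitrary dimension

Claude

*Autonomous unpublished manuscript*

A reconstructing rank-1 lattice recovers a multivariate trigonometric polynomial with condition number one. We study how far its nodes may be moved. Let $\mathcal I\subset\mathbb Z^d$ be any finite frequency index set with at least two elements, and let $\Gamma(\mathcal I)$ be the largest sum of the coordinate standard deviations of a probability distribution on $\mathcal I$. For every reconstructing lattice, the largest perturbation in the maximum norm that always keeps the smallest singular value of the normalized Fourier matrix at least $1/2$ equals $1/\Gamma(\mathcal I)$, up to absolute constants. For unweighted hyperbolic crosses of refinement $N\ge\sqrt d$, this is $1/(\sqrt d\,N)$.

For other norms, we consider the worst case over all lattices and all index sets in the dilates of a given region, and we obtain an exact variational formula for the smallest singular value. For a symmetric convex body and perturbations in the dual norm, the stability threshold is of the order of the reciprocal Banach–Mazur distance from the body to the Euclidean ball. The proof rests on an embedding theorem: up to an arbitrarily small error, every unitary matrix is the restriction of a one-dimensional discrete Fourier transform to subspaces spanned by disjointly supported vectors.

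*Keywords and phrases:* trigonometric polynomials, rank-1 lattice, perturbed nodes, hyperbolic cross, Kadec's theorem, Schur multiplier

*AMS Mathematics Subject Classification:* 65T40, 42A10, 42C15, 46B07

## 1 Introduction

Sampling along a suitable rank-1 lattice reduces the reconstruction of a trigonometric polynomial with frequencies in $\mathcal I\subset\mathbb Z^d$ to a single one-dimensional FFT. Kämmerer, Potts and Volkmer [11] used this for high-dimensional approximation and examined what happens when each node is displaced by at most $\varepsilon$ in the maximum norm. For $\mathcal I\subset[-N,N]^d$, their Theorem 4.4 places the singular values of the normalized Fourier matrix between $2-e^{2\pi dN\varepsilon}$ and $e^{2\pi dN\varepsilon}$. Hence $\varepsilon<\ln 2/(2\pi dN)$ is admissible. In their Example 6.4, however, random perturbations of the dimension-independent size $\ln2/(2\pi N)$ do almost no harm on hyperbolic crosses. This leaves open whether the factor $d$ is real and, more generally, which property of $\mathcal I$ decides about stability.

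The problem goes back to Paley and Wiener. The constant $\ln 2$ is due to Duffin and Eachus [6], and Kadec [10] found the optimal constant for an interval. Multivariate sufficient conditions were given by Sun and Zhou [18] and Bailey [4], and versions for Fourier matrices are in [3, 19]. Alemany and Asipchuk [2] proved sharpness for unions of intervals. For the related conditions on the mesh norm [7], Adcock, Gataric and Hansen [1] obtained a dimension-free bound with the constant $\ln 2$ in Euclidean norms. These multivariate results give sufficient conditions in terms of an enclosing box or ball. We are not aware of published matching converses for general frequency sets or general norms.

Our first result, Theorem 3.3, settles the setting of [11] for each individual index set and each lattice. Put
$$\Gamma(\mathcal I):=\max_\mu\sum_{s=1}^d\big(\operatorname{Var}_\mu k_s\big)^{1/2},\tag{1.1}$$
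where $\mu$ runs over the probability distributions on $\mathcal I$, and let $\Theta:=2\pi\varepsilon\,\Gamma(\mathcal I)$. Every perturbation of size $\varepsilon$ leaves the singular values in $[2-e^\Theta,e^\Theta]$. Some perturbation of that size makes the smallest one at most $4e^{-c_0\Theta^2}$, where $c_0>0$ is absolute. The second statement holds for arbitrary nodes, so no node set with equal weights is more robust than a reconstructing lattice by more than an absolute factor. For unweighted hyperbolic crosses with $N\ge\sqrt d$, the correct factor in place of $d$ is $\sqrt d$. For weighted crosses, the dimension drops out exactly when the weights are square summable.

Our second result concerns arbitrary geometries. Frequencies lie in $N\Omega$, displacements lie in $\Delta/(2\pi N)$, and we take the worst case over $N$, index sets and lattices. Theorem 5.2 identifies the smallest singular value exactly. If $\Omega$ is a symmetric convex body and $\Delta=t\,\Omega^\circ$ is a multiple of its polar, then the critical value $t^*$ satisfies
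$$\frac{\ln2}{d_{\rm BM}(\Omega,B_2^d)}\le t^*\le\frac{\pi/2}{d_{\rm BM}(\Omega,B_2^d)},$$
where $d_{\rm BM}$ is the Banach–Mazur distance. Thus, in this worst-case sense, a dimension-free Kadec theorem holds precisely for bodies that are uniformly close to ellipsoids. This contrasts with Beurling's covering condition for sampling, which is dimension-free for all symmetric convex bodies [13].

The main tool for the second result is Theorem 4.2, which embeds every unitary matrix approximately into a one-dimensional Fourier matrix. It shows that the group structure of a lattice gives no protection beyond orthogonality.

Several ingredients are known. A perturbed Fourier matrix is treated as an entrywise product in [15]. The estimate for such products goes back to Schur, and the interplay of weights and Gaussian averages in Section 3 is that of the little Grothendieck theorem, cf. [14]. Applying a power series to tensor powers is Krivine's device [12]. Products of circulant and diagonal matrices were studied in [8], and the commuting exponentials in Lemma 4.1 occur in quantum computation [16].

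Section 2 fixes the notation. Section 3 treats perturbations in the maximum norm, including hyperbolic crosses. The embedding theorem is proved in Section 4 and applied in Section 5. Section 6 states what remains open.

## 2 Prerequisite

### 2.1 Perturbed rank-1 lattices

Let $\mathcal I\subset\mathbb Z^d$ be finite and nonempty. For nodes $\mathcal Y=(y_j)_{j=0}^{M-1}$ in $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, we use the normalized Fourier matrix
$$A(\mathcal I,\mathcal Y):=M^{-1/2}\big(e^{2\pi i k\cdot y_j}\big)_{0\le j<M,\ k\in\mathcal I}.$$
We write $\|A\|$ for the spectral norm and $\sigma_{\min}(A):=\min_{\|c\|_2=1}\|Ac\|_2$.

A rank-1 lattice $\mathcal X$ consists of the nodes $x_j=jz/M \bmod 1$ with $z\in\mathbb Z^d$. It is *reconstructing* for $\mathcal I$ if the residues $k\cdot z \bmod M$, $k\in\mathcal I$, are distinct. Then $A(\mathcal I,\mathcal X)$ has orthonormal columns. An *$\varepsilon$-perturbation* of a node set $\mathcal X$ has the nodes $y_j=x_j+\delta_j$ with $\|\delta_j\|_\infty\le\varepsilon$.

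### 2.2 Entrywise products

We denote the entrywise product of matrices by $\circ$.

**Lemma 2.1.** *Let $a_j,b_l$ be real vectors with $\max_j\|a_j\|_2\,\max_l\|b_l\|_2\le\Theta$, and let $K:=(e^{ia_j\cdot b_l})_{j,l}$. If $W$ has orthonormal columns, then $\|K\circ W-W\|\le e^\Theta-1$. In particular, the singular values of $K\circ W$ lie in $[2-e^\Theta,e^\Theta]$.*

*Proof.* Let $P:=(a_j\cdot b_l)_{j,l}$ and $c^{(s)}:=(b_{l,s}c_l)_l$. The $j$-th entry of $(P\circ W)c$ is $\sum_sa_{j,s}(Wc^{(s)})_j$. The Cauchy–Schwarz inequality gives
$$\|(P\circ W)c\|_2^2\le\max_j\|a_j\|_2^2\sum_s\|c^{(s)}\|_2^2\le\Theta^2\|c\|_2^2 .$$
Since $(a_j\cdot b_l)^r=a_j^{\otimes r}\cdot b_l^{\otimes r}$, the $r$-th entrywise power of $P$ satisfies the same estimate with $\Theta^r$. Summing the exponential series yields the assertion. ∎

### 2.3 Gaussian processes

We use two standard facts about centered real Gaussian processes $X,Y$ with continuous paths on a compact set, see [5, Theorems 13.3 and 5.8].

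(G1) If $\mathbb E(X_u-X_{u'})^2\le\mathbb E(Y_u-Y_{u'})^2$ for all $u,u'$, then $\mathbb E\max X\le\mathbb E\max Y$.

(G2) If $\mathbb EX_u^2\le\tau^2$ for all $u$, then each of the two events $\pm(\max X-\mathbb E\max X)>t$, $t\ge0$, has probability at most $e^{-t^2/(2\tau^2)}$.

## 3 Stability for arbitrary frequency index sets

### 3.1 Upper and lower bounds

Let $\mu$ be a maximizer in (1.1). We denote its mean by $\bar k$ and its coordinate standard deviations by $w_s$, so that $\Gamma:=\Gamma(\mathcal I)=\sum_sw_s$. The distribution $\mu$ yields both an ellipsoid containing $\mathcal I$ and a polynomial that is sensitive to perturbations.

**Lemma 3.1.** *For every $k\in\mathcal I$, we have $k_s=\bar k_s$ whenever $w_s=0$, and*
$$\sum_{s:\,w_s>0}\frac{(k_s-\bar k_s)^2}{w_s}\le\Gamma .$$

*Proof.* Mix $\mu$ with the point mass at $k$, using the weights $1-t$ and $t$. The new variances are $(1-t)w_s^2+t(1-t)(k_s-\bar k_s)^2$. If $w_s=0$ and $k_s\ne\bar k_s$, then one term of (1.1) grows like $\sqrt t$, while the others decrease by at most $\mathcal O(t)$. This contradicts maximality. Hence the sum in (1.1) has the one-sided derivative
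$$\sum_{s:\,w_s>0}\frac{(k_s-\bar k_s)^2-w_s^2}{2w_s}$$
at $t=0$, and this derivative is not positive. ∎

**Lemma 3.2.** *Let $g(u)=\sum_{k\in\mathcal I}c_ke^{ik\cdot u}$ be a random function whose law is translation invariant, with $\mathbb E\|c\|_2^2=1$ and $c\neq0$ almost surely. Then every node set $\mathcal X$ has an $\varepsilon$-perturbation $\mathcal Y$ with*
$$\sigma_{\min}(A(\mathcal I,\mathcal Y))^2\le\eta:=\mathbb E\min_{\|u\|_\infty\le2\pi\varepsilon}|g(u)|^2 .$$

*Proof.* The random variable
$$\frac1M\sum_j\min_{\|u\|_\infty\le2\pi\varepsilon}|g(2\pi x_j+u)|^2-\eta\|c\|_2^2$$
has mean zero. Fix an outcome with $c\ne0$ for which it is not positive, and put $y_j:=x_j+u_j/(2\pi)$ with the minimizers $u_j$. ∎

**Theorem 3.3.** *Let $\mathcal I\subset\mathbb Z^d$ be finite and nonempty, let $\varepsilon\ge0$, and put $\Theta:=2\pi\varepsilon\,\Gamma(\mathcal I)$.*

*(i) If $\mathcal X$ is a reconstructing rank-1 lattice for $\mathcal I$, then for every $\varepsilon$-perturbation $\mathcal Y$ the singular values of $A(\mathcal I,\mathcal Y)$ lie in $[2-e^\Theta,e^\Theta]$.*

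*(ii) Every node set $\mathcal X$ has an $\varepsilon$-perturbation $\mathcal Y$ with*
$$\sigma_{\min}(A(\mathcal I,\mathcal Y))\le4e^{-c_0\Theta^2},\qquad c_0:=(1024\pi^3)^{-1}.$$
*If $\mathcal I=-\mathcal I$, then the right-hand side can be replaced by $2e^{-\Theta^2/16}$.*

*Proof.* (i) Let $a_j:=(2\pi\sqrt{w_s}\,\delta_{j,s})_s$ and $b_k:=((k_s-\bar k_s)/\sqrt{w_s})_s$, where $s$ runs over the indices with $w_s>0$. By Lemma 3.1,
$$e^{2\pi ik\cdot y_j}=e^{2\pi i\bar k\cdot\delta_j}\,e^{ia_j\cdot b_k}\,e^{2\pi ik\cdot x_j},\qquad\|a_j\|_2\le2\pi\varepsilon\sqrt\Gamma,\quad\|b_k\|_2\le\sqrt\Gamma .$$
The first factor multiplies the rows by numbers of modulus one, so Lemma 2.1 applies.

(ii) We may assume $\Theta>0$. Put $\rho:=2\pi\varepsilon$. If $\rho\|k-l\|_1\ge\pi$ for some $k,l\in\mathcal I$, then $e^{2\pi ik\cdot x}-e^{2\pi il\cdot x}$ has a zero within distance $\varepsilon$ of every point, and we can achieve $\sigma_{\min}=0$. We therefore assume
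$$\rho\|k-l\|_1<\pi\qquad\text{for all }k,l\in\mathcal I.\tag{3.1}$$

*Symmetric index sets.* Symmetrizing $\mu$ does not decrease the variances, so we take $\mu$ symmetric. With independent standard normal variables $\xi_k,\xi_k'$, the real function
$$g(u):=\sum_k\sqrt{\mu_k}\,\big(\xi_k\cos(k\cdot u)+\xi_k'\sin(k\cdot u)\big)$$
satisfies the assumptions of Lemma 3.2. For $u,u'\in B:=[-\rho,\rho]^d$, inequality (3.1) with $l=-k$ gives $|k\cdot(u-u')|<\pi$. Thus
$$\mathbb E\big(g(u)-g(u')\big)^2=\sum_k4\mu_k\sin^2\frac{k\cdot(u-u')}2\ge\frac4{\pi^2}\sum_k\mu_k\big(k\cdot(u-u')\big)^2 .$$
We compare $g$ with the linear process $\frac2\pi G\cdot u$, where $G:=\sum_k\sqrt{\mu_k}\,\xi_kk$. By (G1),
$$m:=\mathbb E\max_Bg\ge\frac{2\rho}\pi\sum_s\mathbb E|G_s|=\Big(\frac2\pi\Big)^{3/2}\Theta\ge\frac\Theta2 .$$
Since $B$ is connected, $\min_B|g|^2=(-\max_Bg)_+^2+(\min_Bg)_+^2$. Both terms have the same law, and (G2) gives
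$$\mathbb E\min_B|g|^2\le2\int_0^\infty2t\,e^{-(t+m)^2/2}\,dt\le4e^{-m^2/2}\le4e^{-\Theta^2/8}.$$
Lemma 3.2 yields the assertion.

*General index sets.* Let $g(u):=\sum_k\sqrt{\mu_k}\,\zeta_ke^{ik\cdot u}$ with independent standard complex normal variables $\zeta_k$, $\mathbb E|\zeta_k|^2=1$. We now work on the smaller cube $B:=\{u:\|u\|_\infty\le\rho/(4\pi)\}$. Since $\bar k$ lies in the convex hull of $\mathcal I$, (3.1) gives $|(k-\bar k)\cdot u|\le1/4$ on $B$. Write $e^{-i\bar k\cdot u}g(u)=L(u)+R(u)$, where
$$L(u):=i\sum_k\sqrt{\mu_k}\,\zeta_k\,(k-\bar k)\cdot u,\qquad R(u):=\sum_k\sqrt{\mu_k}\,\zeta_k\,r\big((k-\bar k)\cdot u\big)$$
and $r(t):=e^{it}-it$. For $|t|\le1/4$, we have $|r(t)|\le1$ and $|r'(t)|\le1/4$.

For $|\omega|=1$, let $h(\omega):=\max_B\operatorname{Re}(\bar\omega L)$. This is the support function of the convex set $L(B)\subset\mathbb C$. The coefficient of $u_s$ in $\operatorname{Re}(\bar\omega L)$ has variance $w_s^2/2$. Therefore
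$$m:=\mathbb Eh(\omega)=\frac{\Theta}{4\pi^{3/2}},\qquad\mathbb E\max_B\operatorname{Re}(\bar\omega R)\le\frac m4,$$
where the inequality follows from (G1). On $B$, the variances of $\operatorname{Re}(\bar\omega L)$ and $\operatorname{Re}(\bar\omega R)$ are at most $1/32$ and $1/2$. By (G2), outside an event $\mathcal E$ of probability at most $48e^{-m^2/16}$, all sixteenth roots of unity $\omega$ satisfy
$$|h(\omega)-m|\le\frac m{10},\qquad\max_B\operatorname{Re}(\bar\omega R)\le\frac m2 .$$

Consider an outcome outside $\mathcal E$. On $B$, we have $|L|\le1.1m/\cos(\pi/16)<1.13m$ and $|R|\le0.5m/\cos(\pi/16)<0.51m$. Hence $h(\omega)\ge0.9m-1.13m\pi/16>0.67m$ for all $|\omega|=1$. So $L(B)$ contains the disc of radius $0.67m$ about the origin, and the map
$$u\mapsto\{u'\in B:L(u')=-R(u)\}$$
has nonempty convex values and a closed graph. By Kakutani's theorem [9], some $u\in B$ belongs to its own image. This $u$ is a zero of $g$.

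Since $\mathbb E|g(0)|^4=2$, we conclude
$$\mathbb E\min_B|g|^2\le\mathbb E\big(|g(0)|^2\,1_{\mathcal E}\big)\le\sqrt{96}\,e^{-m^2/32}.$$
Lemma 3.2 gives $\sigma_{\min}\le4e^{-m^2/64}=4e^{-c_0\Theta^2}$. ∎

We define the *stability radius* $\varepsilon^*(\mathcal I,\mathcal X)$ as the supremum of all $\varepsilon$ such that $\sigma_{\min}(A(\mathcal I,\mathcal Y))\ge1/2$ for every $\varepsilon$-perturbation $\mathcal Y$ of $\mathcal X$.

**Corollary 3.4.** *There is an absolute constant $C$ such that, for every $d$, every finite $\mathcal I\subset\mathbb Z^d$ with $|\mathcal I|\ge2$ and every reconstructing rank-1 lattice $\mathcal X$,*
$$\frac{0.06}{\Gamma(\mathcal I)}\le\varepsilon^*(\mathcal I,\mathcal X)\le\frac C{\Gamma(\mathcal I)} .$$
*If $\mathcal I=-\mathcal I$, then $C=3/4$ is admissible.*

*Proof.* Solve $2-e^\Theta=1/2$, $4e^{-c_0\Theta^2}=1/2$ and $2e^{-\Theta^2/16}=1/2$ for $\Theta$. ∎

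**Remark 3.5.** In Theorem 3.3(i), let $\Theta<\ln2$. Let $f$ have an absolutely convergent Fourier series, and let $p$ be its least squares fit at $\mathcal Y$ with frequencies in $\mathcal I$. Then
$$\|f-p\|_{L^2(\mathbb T^d)}\le\Big(1+\frac1{2-e^\Theta}\Big)\sum_{k\notin\mathcal I}|\hat f_k| .$$
Indeed, if $S_{\mathcal I}f$ is the Fourier partial sum, then $p-S_{\mathcal I}f$ is the least squares fit of $f-S_{\mathcal I}f$, whose values are bounded by the sum on the right.

### 3.2 Hyperbolic crosses

For $N\in\mathbb N$, $T\le0$ and $\gamma\in(0,1]^d$, consider the symmetric index sets from [11],
$$\mathcal I_N^{d,T,\gamma}:=\Big\{k\in\mathbb Z^d:\max(1,\|k\|_1)^{-T}\prod_{s=1}^d\max(1,|k_s|/\gamma_s)\le N^{1-T}\Big\}.$$
The case $T=-\infty$ denotes the $\ell_1$-ball of radius $N$.

**Lemma 3.6.** *For $-\infty\le T\le0$, we have*
$$\sqrt d\,N\le\Gamma(\mathcal I_N^{d,T,\mathbf 1})\le\sqrt{d\,(N^2+d)}$$
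*and, for arbitrary weights,*
$$\Big(\sum_s\lfloor\gamma_sN\rfloor^2\Big)^{1/2}\le\Gamma(\mathcal I_N^{d,0,\gamma})\le\|\gamma\|_2\sqrt{N^2+4\|\gamma\|_2^2}.$$

*Proof.* The sets contain the multiples $\pm N_s$ of the $s$-th unit vector, where $N_s:=\lfloor\gamma_sN\rfloor$. Giving these points masses proportional to $N_s^2$ proves the lower bounds, which are trivial if all $N_s$ vanish.

By the Cauchy–Schwarz inequality, $\Gamma(\mathcal I)^2\le\|\gamma\|_2^2\max_{k\in\mathcal I}\sum_st_s$ with $t_s:=k_s^2/\gamma_s^2$. Suppose that $\prod_s\max(1,t_s)\le N^2$. The sum of the numbers $t_s\ge2$ is at most their product, hence at most $N^2$. If $0<t_s<2$, then $|k_s|=1$ and $\gamma_s^2>1/2$. Thus $t_s<4\gamma_s^2$, and $t_s=1$ in the unweighted case. This proves the upper bounds for $T=0$. For $T<0$ and $\gamma=\mathbf 1$, each frequency satisfies the product condition or $\|k\|_2\le\|k\|_1\le N$. ∎

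Together with Theorem 3.3 and Corollary 3.4, this has three consequences for all reconstructing rank-1 lattices.

(I) For $\gamma=\mathbf 1$, $T\le0$ and $N\ge\sqrt d$, the stability radius is of order $1/(\sqrt d\,N)$. This exceeds the radius guaranteed in [11] by a factor of order $\sqrt d$.

(II) For $\gamma=\mathbf 1$, $T\le0$ and $\varepsilon=\ln2/(2\pi N)$, some perturbation gives $\sigma_{\min}\le2e^{-0.03d}$. The good behavior observed in [11, Example 6.4] for random perturbations therefore does not persist in the worst case as $d$ grows.

(III) Let $T=0$ and fix a sequence of weights $\gamma_1,\gamma_2,\ldots$ in $(0,1]$. A bound $\varepsilon^*\ge c/N$ with $c>0$ independent of $d$ and $N$ holds if and only if $\sum_s\gamma_s^2<\infty$.

## 4 Embedding of unitary matrices into one-dimensional Fourier matrices

For other norms, Gaussian polynomials can be far from the worst case. If the frequencies lie in $[-N,N]^d$ and the displacements are measured in $\ell_1$, then the largest partial derivative of a normalized Gaussian polynomial at a point has mean $\mathcal O(N\sqrt{\log(2d)})$. The factor that governs stability will turn out to be $N\sqrt d$. The theorem of this section supplies the required examples.

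We call a matrix a *disjoint isometry* if its columns have norm one and pairwise disjoint supports. Products and Kronecker products of disjoint isometries are disjoint isometries. In this section, all diagonal matrices are unitary. For a disjoint isometry $U$ and a diagonal matrix $D$, there is a diagonal matrix $\tilde D$ with
$$\tilde DU=UD.\tag{4.1}$$

Let $F_M:=M^{-1/2}(e^{2\pi ijl/M})_{j,l=0}^{M-1}$. For a product $G$ of cyclic groups, $F_G$ denotes the Kronecker product of the corresponding matrices. A *binary group* is a group $B=\mathbb Z_2^r$ with $r\ge1$. We write $X_b$ for the translation by $b\in B$ on $\mathbb C^B$. A *circulant over $B$* is a matrix $F_BDF_B$ with diagonal $D$.

The real span of the commuting involutions $X_b$ consists of all Hermitian matrices that are diagonalized by $F_B$. Hence every circulant has the form
$$C=e^{i\varphi_0}\prod_{b\ne0}\exp(i\varphi_bX_b),\qquad\varphi_b\in[-\pi,\pi].\tag{4.2}$$

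A circulant contains two Fourier matrices. The next lemma replaces them by one, and it is essential that $U$ does not depend on the circulant.

**Lemma 4.1.** *Let $B$ be a binary group and $\eta>0$. There are a group $G$ and a disjoint isometry $U:\mathbb C^B\to\mathbb C^G$ such that every circulant $C$ over $B$ satisfies*
$$\|DF_GD'U-UC\|\le\eta$$
*with suitable diagonal matrices $D,D'$. The group $G$ can be chosen binary. It can also be chosen as a product of cyclic groups of distinct prime orders.*

*Proof.* First consider a product of cyclic groups of order $n\ge2$, with Fourier matrix $F$. Let $V$ be the $n\times2$ disjoint isometry whose columns are the normalized indicator vectors of $\{0\}$ and of its complement. With $\psi:=\arcsin(n^{-1/2})$, a direct computation gives
$$FV=VR,\qquad R:=\begin{pmatrix}\sin\psi&\cos\psi\\ \cos\psi&-\sin\psi\end{pmatrix}.$$
Let $X$ be the matrix that exchanges the two coordinates. For a sign $\tau\in\{\pm1\}$ and $S:=\operatorname{diag}(1,-i\tau)$, we have $SRS=\sin\psi\,I-i\tau\cos\psi\,X$. With $\tilde S$ from (4.1), this gives
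$$\tilde SF\tilde SV=-i\tau\,VX\exp(i\tau\psi X).\tag{4.3}$$

For each $b\in B\setminus\{0\}$, choose an even number of groups whose angles $\psi$ are at most $\eta/|B|$ and sum to at least $\pi$. We can use copies of one large binary group. Since $\sum_pp^{-1/2}$ diverges over the primes, we can also use cyclic groups whose orders are distinct large primes. Enumerate all chosen groups as $G_1,\ldots,G_L$, with angles $\psi_l$, matrices $V_l$ and associated elements $b_l\in B$. Put $G:=G_1\times\cdots\times G_L$.

The homomorphism $\phi:\mathbb Z_2^L\to B$, $\phi(y):=\sum_ly_lb_l$, is onto. Thus $Jf:=|\ker\phi|^{-1/2}f\circ\phi$ defines a disjoint isometry. If $X^{(l)}$ is the translation by the $l$-th unit vector of $\mathbb Z_2^L$, then $X^{(l)}J=JX_{b_l}$. We put
$$U:=(V_1\otimes\cdots\otimes V_L)J .$$

Take the Kronecker product of the identities (4.3) with signs $\tau_l$ and multiply by $J$ from the right. Each $b$ occurs an even number of times, so $\prod_lX_{b_l}=I$. Absorbing a scalar into $D$, we obtain
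$$DF_GD'U=U\,e^{i\varphi_0}\prod_{b\ne0}\exp(i\varphi_b'X_b),\qquad\varphi_b':=\sum_{l:\,b_l=b}\tau_l\psi_l .$$
If we change the signs from $-1$ to $1$ one at a time, then $\varphi_b'$ traverses $[-\pi,\pi]$ in steps of length at most $2\eta/|B|$. We can therefore achieve $|\varphi_b'-\varphi_b|\le\eta/|B|$ for all $b\neq0$. Comparison with (4.2) yields the assertion. ∎

**Theorem 4.2.** *For every unitary matrix $W$ and every $\eta>0$, there are $M\in\mathbb N$ and disjoint isometries $U_1,U_2$ such that*
$$\|F_MU_1-U_2W\|\le\eta .$$

*Proof.* We say that $W$ embeds into $W'$ with error $\eta$ if $\|W'U_1-U_2W\|\le\eta$ for some disjoint isometries. Embeddings can be composed, and the errors add. Replacing $W$ by $W\oplus I$, we may assume that $W$ acts on $\mathbb C^B$ for a binary group $B$.

A *word of length $n$ over $B$* is a product $D_0C_1D_1\cdots C_nD_n$ of diagonal matrices and circulants. The words form a group. Its closure is a closed subgroup of the unitary group, whose Lie algebra contains $iX_b$ and $iE_{xx}$, where the $E_{xy}$ are the matrix units. For $x\ne y$, $b:=x+y$ and $D:=I-2E_{xx}$, we have
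$$X_b-DX_bD=2(E_{xy}+E_{yx}).$$
Conjugating by diagonal matrices, we find $i(\omega E_{xy}+\bar\omega E_{yx})$ in the Lie algebra for all $|\omega|=1$. So the Lie algebra contains all skew-Hermitian matrices, and the words are dense in the unitary group. At the cost of an arbitrarily small error, and after padding with identity matrices, $W$ is a word of length $2^q$.

Next we halve the length. Given a word $W$ of length $2n$, apply Lemma 4.1 with a binary group $G$ and a tolerance $\eta'$. Replace each circulant by its matrix $DF_GD'$, and each $D_\nu$ by $\tilde D_\nu$ from (4.1). The resulting product $W'$ satisfies
$$\|W'U-UW\|\le2n\eta' .$$
It consists of $2n$ factors $F_G$, separated by diagonal matrices. Grouping these factors in pairs shows that $W'$ is a word of length $n$ over $G$.

After $q$ such steps, we reach a word of length one. By the second version of Lemma 4.1, it embeds into some $F_G$, where $G$ is a product of cyclic groups of distinct prime orders. By the Chinese remainder theorem, $F_G$ equals $F_M$ with $M=|G|$, up to permutations of rows and columns. There are finitely many steps, and the error of each can be made arbitrarily small. ∎

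## 5 Worst-case stability for arbitrary regions of frequencies and perturbations

Let $\Omega,\Delta\subset\mathbb R^d$ be nonempty and compact, and let $\Omega$ be the closure of its interior. We define
$$\sigma(\Omega,\Delta):=\inf\sigma_{\min}(A(\mathcal I,\mathcal Y)).$$
The infimum runs over all $N\in\mathbb N$, all nonempty $\mathcal I\subset N\Omega\cap\mathbb Z^d$, all reconstructing rank-1 lattices for $\mathcal I$, and all nodes $y_j=x_j+u_j/(2\pi N)$ with $u_j\in\Delta$. The setting of [11, Theorem 4.4] is $\Omega=[-1,1]^d$ and $\Delta=2\pi N\varepsilon\,\Omega$.

### 5.1 An exact formula

**Lemma 5.1.** *Let $W$ be any matrix with orthonormal columns, and let $K:=(e^{iu_\alpha\cdot v_l})_{\alpha,l}$ with $u_\alpha\in\Delta$ and $v_l\in\Omega$, where repetitions are allowed. Then $\sigma(\Omega,\Delta)\le\sigma_{\min}(K\circ W)$.*

*Proof.* Adding columns does not increase $\sigma_{\min}$, so we may assume that $W$ is a unitary $n\times n$ matrix. Take $M,U_1,U_2$ from Theorem 4.2. Choose labels $l(r)$ and $\alpha(j)$ such that row $r$ of $U_1$ vanishes outside column $l(r)$ and row $j$ of $U_2$ vanishes outside column $\alpha(j)$. Let $P_l$ and $P'_\alpha$ be the coordinate projections onto the indices with the respective label. Then $P_lU_1=U_1E_{ll}$ and $P'_\alpha U_2=U_2E_{\alpha\alpha}$. The matrix $A_\infty:=\sum_{\alpha,l}K_{\alpha l}P'_\alpha F_MP_l$ therefore satisfies
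$$\|A_\infty U_1-U_2(K\circ W)\|\le n^2\eta .$$
Hence $\sigma_{\min}(A_\infty)\le\sigma_{\min}(K\circ W)+n^2\eta$.

Fix a rank-1 lattice of size $M$ with $z_1=1$. Any residue of $k\cdot z$ modulo $M$ can be reached by changing $k_1$ by less than $M$. Since $\Omega$ is the closure of its interior, for large $N$ there are frequencies
$$k^{(r)}\in N\Omega\cap\mathbb Z^d,\qquad k^{(r)}\cdot z\equiv r\pmod M,\qquad r=0,\ldots,M-1,$$
with $k^{(r)}/N\to v_{l(r)}$ as $N\to\infty$. The lattice is reconstructing for the set $\mathcal I$ of these frequencies. With $y_j:=x_j+u_{\alpha(j)}/(2\pi N)$, the matrix $A(\mathcal I,\mathcal Y)$ converges to $A_\infty$. Let $N\to\infty$ and then $\eta\to0$. ∎

Let $E(\Omega)$ be the linear span of the functions $e_v(u):=e^{iu\cdot v}$ on $\mathbb R^d$, $v\in\Omega$. A Hermitian form $Q$ on $E(\Omega)$, possibly indefinite, is a *minorant of level $\lambda$* if
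$$Q(g)\le|g(u)|^2\quad(g\in E(\Omega),\ u\in\Delta),\qquad Q(e_v)=\lambda\quad(v\in\Omega).\tag{5.1}$$

**Theorem 5.2.** *For $\Omega$ and $\Delta$ as above, $\sigma(\Omega,\Delta)^2$ is the largest level of a minorant.*

*Proof.* Write $\sigma:=\sigma(\Omega,\Delta)$, and let $Q$ be a minorant of level $\lambda$. For an admissible configuration and a vector $c$, put $F:=A(\mathcal I,\mathcal X)$ and $g_j:=\sum_kF_{jk}c_ke_{k/N}$. Since $F$ has orthonormal columns,
$$\|A(\mathcal I,\mathcal Y)c\|_2^2=\sum_j|g_j(u_j)|^2\ge\sum_jQ(g_j)=\lambda\|c\|_2^2 .$$
Thus $\lambda\le\sigma^2$. If $\sigma=0$, then $Q=0$ has level $\sigma^2$. So let $0<\lambda<\sigma^2$.

Fix finitely many $u_\alpha\in\Delta$ and distinct $v_1,\ldots,v_n\in\Omega$, and form the row vectors $\kappa_\alpha:=(e^{iu_\alpha\cdot v_l})_l$. Let $\mathbf G=(G_\alpha)$ run over the compact convex set of families of positive semidefinite $n\times n$ matrices with $\sum_\alpha\operatorname{tr}G_\alpha=1$. Let $Z$ run over the Hermitian matrices with zero diagonal, and put
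$$\Phi(\mathbf G,Z):=\sum_\alpha\operatorname{tr}\big((\kappa_\alpha^{\rm H}\kappa_\alpha-Z)G_\alpha\big).$$

We claim that $\sup_Z\Phi(\mathbf G,Z)\ge\sigma^2$ for every $\mathbf G$. The supremum is infinite unless $\sum_\alpha G_\alpha=\operatorname{diag}(c_l^2)$ with $c_l\ge0$ and $\|c\|_2=1$. In that case, write $G_\alpha=\sum_rw_{\alpha r}w_{\alpha r}^{\rm H}$ and define
$$W_{(\alpha,r),l}:=(w_{\alpha r})_l/c_l .$$
We omit the indices with $c_l=0$, for which all numerators vanish. The matrix $W$ has orthonormal columns. Assigning the point $u_\alpha$ to the row $(\alpha,r)$, we obtain from Lemma 5.1
$$\Phi(\mathbf G,Z)=\sum_{\alpha,r}|\kappa_\alpha w_{\alpha r}|^2=\|(K\circ W)c\|_2^2\ge\sigma^2 .$$

The function $\Phi$ is affine in each variable, so the minimax theorem [17] gives one $Z$ with $\Phi(\mathbf G,Z)\ge\lambda$ for all $\mathbf G$. Equivalently, $\kappa_\alpha^{\rm H}\kappa_\alpha-(\lambda I+Z)$ is positive semidefinite for every $\alpha$. Thus $\lambda I+Z$ satisfies (5.1) for the chosen points. The semidefinite matrices have diagonal $1-\lambda$, so the entries of $\lambda I+Z$ have modulus at most $2$.

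The functions $e_v$ are linearly independent, so Hermitian forms correspond to Hermitian kernels on $\Omega\times\Omega$. The kernels bounded by $2$ form a compact set for pointwise convergence. Extend the finite solutions by zero, and take a cluster point as the finite sets exhaust $\Omega$ and $\Delta$ and $\lambda\uparrow\sigma^2$. This is a minorant of level $\sigma^2$. ∎

### 5.2 Symmetric convex bodies

For convex bodies $\Omega=-\Omega$ and $\Delta=-\Delta$ in $\mathbb R^d$, put
$$H(\Omega,\Delta):=\inf_{S\in \mathrm{GL}_d(\mathbb R)}\ \max_{v\in\Omega}\|Sv\|_2\ \max_{u\in\Delta}\|S^{-\top}u\|_2 .$$
This is the smallest $H$ such that $\Omega$ lies in an ellipsoid and $\Delta$ lies in $H$ times its polar.

**Theorem 5.3.** *Let $\Omega,\Delta$ be symmetric convex bodies and $H:=H(\Omega,\Delta)$. If $H\ge\pi/2$, then $\sigma(\Omega,\Delta)=0$. Otherwise,*
$$2-e^H\le\sigma(\Omega,\Delta)\le\cos H .$$

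*Proof.* The lower bound follows from Lemma 2.1, since $u\cdot v=S^{-\top}u\cdot Sv$. For the remaining statements, we assume $\sigma:=\sigma(\Omega,\Delta)>0$ and show $H\le\arccos\sigma$.

Let $Q$ be a minorant of level $\lambda:=\sigma^2$. Averaging $Q$ with its image under the reflection $g\mapsto g(-\,\cdot)$, we may assume that even and odd functions are $Q$-orthogonal. Odd functions vanish at $0\in\Delta$, so $q:=-Q$ is positive semidefinite on them. With $c_v(u):=\cos(u\cdot v)$ and $s_v(u):=\sin(u\cdot v)$, condition (5.1) gives
$$0<\lambda+q(s_v)=Q(c_v)\le\cos^2(u\cdot v),\qquad u\in\Delta,\ v\in\Omega .$$
Hence $\beta:=\sup_vq(s_v)\le1-\lambda$. Since $\Delta$ is convex and contains $0$, we also get $|u\cdot v|<\pi/2$ on $\Delta\times\Omega$.

Let $f\in E(\Omega)$ be odd and $u\in\Delta$. The function $g:=c_v(u)f-f(u)c_v$ vanishes at $u$. Therefore
$$0\ge Q(g)=-c_v(u)^2\,q(f)+|f(u)|^2\big(\lambda+q(s_v)\big).$$
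Using $c_v(u)^2\le1$ and taking the supremum over $v$, we obtain $|f(u)|^2\le q(f)/(\lambda+\beta)$.

Thus evaluation at $u$ is a bounded functional on the real Hilbert space generated by the functions $s_v$ and the form $q$. By the Riesz representation theorem,
$$\sin(u\cdot v)=\langle a(u),b(v)\rangle,\qquad\sup_u\|a(u)\|\ \sup_v\|b(v)\|\le\sqrt{\frac\beta{\lambda+\beta}}\le\sqrt{1-\lambda}.$$
After rescaling, $\|a(u)\|^2$ and $\|b(v)\|^2$ are both at most $\sqrt{1-\lambda}$.

The series $\arcsin x=\sum_{n\ge0}\alpha_nx^{2n+1}$ has positive coefficients. Put
$$\tilde a(u):=\bigoplus_n\sqrt{\alpha_n}\,a(u)^{\otimes(2n+1)},\qquad\tilde b(v):=\bigoplus_n\sqrt{\alpha_n}\,b(v)^{\otimes(2n+1)} .$$
Since $|u\cdot v|<\pi/2$, we have $u\cdot v=\langle\tilde a(u),\tilde b(v)\rangle$. The squared norms of these vectors are at most $\vartheta:=\arcsin\sqrt{1-\lambda}=\arccos\sigma$.

It remains to make the factorization linear. Replace $\tilde b(v)$ by its projection onto the closed span of $\tilde a(\Delta)$. Then every linear relation among points $v\in\Omega$ also holds for the vectors $\tilde b(v)$. So $\tilde b$ extends linearly to $\mathbb R^d$, and $u\cdot v=\langle\tilde a(u),\tilde b(v)\rangle$ for all $u\in\Delta$, $v\in\mathbb R^d$. The extension is injective because $\Delta$ spans $\mathbb R^d$.

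Choose an invertible $S$ with $\|Sv\|_2=\|\tilde b(v)\|$. Then $\|Sv\|_2\le\sqrt\vartheta$ on $\Omega$. The inequality $|u\cdot v|\le\sqrt\vartheta\,\|Sv\|_2$, $v\in\mathbb R^d$, gives $\|S^{-\top}u\|_2\le\sqrt\vartheta$ on $\Delta$. Hence $H\le\vartheta$. ∎

**Corollary 5.4.** *For symmetric convex bodies $\Omega,\Delta$, the threshold $t^*:=\sup\{t>0:\sigma(\Omega,t\Delta)>0\}$ satisfies*
$$\frac{\ln2}{H(\Omega,\Delta)}\le t^*\le\frac{\pi/2}{H(\Omega,\Delta)} .$$
*Moreover, $H(\Omega,\Omega^\circ)=d_{\rm BM}(\Omega,B_2^d)$. For the unit balls of $\ell_p^d$ and $\ell_q^d$, $1\le p,q\le\infty$,*
$$H(B_p^d,B_q^d)=d^{\,(1/2-1/p)_++(1/2-1/q)_+}.$$

*Proof.* The first statement follows from Theorem 5.3 and $H(\Omega,t\Delta)=tH(\Omega,\Delta)$. For $\Delta=\Omega^\circ$, the two maxima in the definition of $H$ are the norms of $S$ and $S^{-1}$ between $\ell_2^d$ and the space with unit ball $\Omega$. The infimum of their product is the Banach–Mazur distance.

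Let $R_p:=d^{(1/2-1/p)_+}$ be the Euclidean circumradius of $B_p^d$. The choice $S=I$ gives $H\le R_pR_q$. Averaging over the signed permutations of a longest vector gives $\max_{B_p^d}\|Sv\|_2^2\ge R_p^2\operatorname{tr}(S^\top S)/d$, and similarly for $S^{-\top}$ on $B_q^d$. The converse now follows from $\operatorname{tr}(S^\top S)\operatorname{tr}((S^\top S)^{-1})\ge d^2$. ∎

For frequencies in $[-N,N]^d$ and displacements measured in $\ell_1$, the worst-case threshold is thus of order $1/(\sqrt d\,N)$. At this size, no entry of the Fourier matrix changes its phase by more than $\mathcal O(d^{-1/2})$. Nevertheless, the matrix can become arbitrarily ill conditioned.

**Remark 5.5.** No larger function of $H\in(0,\ln2]$ can replace $2-e^H$ in Theorem 5.3. Let $\Omega=[-1,1]^d$ and $\Delta=\theta\Omega$ with $\theta=H/d$. Index the rows and columns by the vertices, and let $\chi_J$, $J\subset\{1,\ldots,d\}$, be the Walsh functions on $\{\pm1\}^d$. Then
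$$K=\sum_J(\cos\theta)^{d-|J|}(i\sin\theta)^{|J|}\,\chi_J\chi_J^\top .$$
Define a unitary matrix by $W\chi_\emptyset:=\chi_\emptyset$ and $W\chi_J:=-(-i)^{|J|}\chi_J$ for $J\ne\emptyset$. Then
$$(K\circ W)\chi_\emptyset=\big(2\cos^d\theta-(\cos\theta+\sin\theta)^d\big)\chi_\emptyset .$$
The factor tends to $2-e^H$ as $d\to\infty$, and Lemma 5.1 transfers the example to rank-1 lattices.

## 6 Conclusion

For perturbations in the maximum norm, the quantity $\Gamma(\mathcal I)$ determines the stability radius of every reconstructing rank-1 lattice up to absolute constants. For general regions, Theorem 5.2 gives the exact worst case over index sets and lattices. For symmetric convex bodies, the best enclosing ellipsoid determines the threshold within the factor $\pi/(2\ln2)<2.27$.

Three limitations remain. Theorem 3.3(ii) gives an exponentially small singular value, but not a singular matrix in general. The extremal index sets of Section 5 are sparse and their lattices are very large, so the upper bounds there make no claim about a prescribed set such as $N\Omega\cap\mathbb Z^d$. Finally, we do not know the optimal replacement for the constant $\pi/2$ in Corollary 5.4.
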